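# What a Garbling Mediator Is Worth: Mediated Persuasion in Approval Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender wants a receiver to approve a project that she would reject at the prior. He chooses an experiment, and a mediator simultaneously chooses how to garble it. We allow any distribution of project values with finite mean and an unrestricted set of signals. We determine all pairs of sender and receiver payoffs that arise in pure-strategy equilibrium for some mediator, and we give a formula for the receiver's best payoff. Without a mediator she gains nothing from persuasion. With a mediator that is indifferent to the outcome, or that can commit, she can always obtain at least one third of the value of full information. One third cannot be replaced by 0.35. We also determine her pure-strategy equilibrium payoffs for each expected-utility mediator that is not indifferent between the two actions at the prior. Such a mediator can help her only if it prefers approval at the prior.

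**JEL Classification:** C72, D82, D83.

**Keywords:** mediated persuasion, garbling, rating agencies, test design, noisy communication.

## 1 Introduction and Related Literature

How much can a decision maker gain from an intermediary that has no information of its own? Kosenko (2020) introduced a game in which to ask this. A sender designs an experiment, a mediator simultaneously designs a garbling of it, and a receiver acts on the result. His leading application is an issuer, a rating agency and an investor. He shows by example that mediation can help the receiver, and he leaves the characterization of equilibrium outcomes open. With two states, two signals and two actions his result is negative: mediation cannot make the outcome more informative.

We study the two-action problem that the application suggests, with no restriction on states or signals. The receiver approves or rejects, she rejects at the prior, and the sender wants approval. Direct persuasion then leaves her with no surplus. We make three contributions.

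The first is the set of sender and receiver payoffs that arise in pure-strategy equilibrium as the mediator's preferences vary (Theorem 3.1). One family of inequalities describes it. However many states there are, each such pair is attained with two messages, which the mediator turns into a scale of grades.

The second is a formula for the receiver's best payoff (Theorem 3.2), together with a guarantee that holds for every distribution (Theorem 3.3). An indifferent or committed mediator can secure her **at least one third of the value of full information**. For some distributions no mediator can secure 35 percent.

The third concerns an expected-utility mediator that strictly prefers one action at the prior. For each such mediator we find the receiver's equilibrium payoffs exactly (Theorem 3.4). If the mediator's payoff is the receiver's plus a bias toward approval, she can benefit precisely when the bias lies in an explicit, possibly empty, interval.

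The closest work is Perez-Richet and Skreta (2022). In their model of observable falsification, a designer commits to a test and an agent manipulates its input. For two states they find an optimal test with one failing grade and a continuum of passing grades, which yields at least half of the value of full information. They also show that three grades already help. Two ideas that we use are theirs: manipulation can be deterred because it devalues grades, and the passing grades should keep the manipulator indifferent. A similar indifference construction appears in Condorelli and Szentes (2020).

Our problem differs from theirs in two ways. With many states the sender can dilute a good pool with nearly harmless projects, and the mediator might try to screen him with many messages. He can also reverse the meaning of the grades at no cost, which their derivation excludes by assumption or by a falsification cost. These reversals are Kosenko's "perverse" signals. We account for both, and the guarantee of one half does not survive.

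Arieli, Babichenko and Sandomirskiy (2022) characterize the sender's value when mediators move after seeing his experiment. They note that the simultaneous game had been analyzed comprehensively only with binary states and signals. Le Treust and Tomala (2019) and Tsakas and Tsakas (2021) study the sender's problem under exogenous noise. Ichihashi (2019) characterizes two-action payoffs when a designer limits what the sender can learn. Our mediator acts on the sender's output instead.

That noise can improve communication is familiar from cheap talk and signaling (Blume, Board and Kawamura, 2007; Whitmeyer, 2020). Ivanov (2010) and Ambrus, Azevedo and Kamada (2013) show that a strategic intermediary can supply the noise when it is kept indifferent, and the same force is at work in Theorem 3.4. Whitmeyer and Zhang (2026) study mediation with hard evidence. In these papers the sender does not commit to an experiment.

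## 2 Environment

The state is drawn from a probability space $(\Omega,\pi)$. Rejection gives the sender and the receiver zero. Approval gives the sender $1$ and the receiver $v(\omega)$, where $v$ is integrable. Throughout we assume
$$D:=-\mathbb E[v]>0,\qquad G:=\mathbb E[\max\{v,0\}]>0 .$$
Thus the receiver rejects at the prior, and $G$ is the value of full information.

The sender chooses a measurable experiment $X:\Omega\to\Delta(E)$, where $E$ is any finite set of at least two *messages*. The mediator simultaneously chooses a garbling $\Sigma:E\to\Delta(S)$, where the set $S$ of *signals* is an uncountable standard Borel space. The receiver observes $X$, $\Sigma$ and the signal, and she approves when indifferent. Strategies are pure unless we say otherwise.

Write $v_e=\mathbb E[v\,X(e\mid\cdot)]$, and let $\sigma_e$ be the density of $\Sigma(\cdot\mid e)$ with respect to $\sum_{e'}\Sigma(\cdot\mid e')$. The receiver approves on the set
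$$\Big\{s:\ \sum_e v_e\sigma_e(s)\ge 0\Big\}.$$
This set depends on $X$ only through the numbers $v_e$. We denote the sender's payoff by $W$ and the receiver's by $R$. Always $R\geq0$.

**Definition 1.** A pair $(W,R)$ is *attainable* if it arises in equilibrium for some preferences of the mediator.

A pair is attainable if and only if it comes from some $(X,\Sigma)$ in which $X$ is a best reply to $\Sigma$. This is necessary for any mediator and sufficient for an indifferent one. These are also the pairs available to a mediator that commits to $\Sigma$ in advance and selects among the sender's best replies.

A *rule* is a measurable function $x:\Omega\to[0,1]$. Its *value* is $\mathbb E[vx]$ and its *mass* is $\mathbb E[x]$. Define
$$M(\alpha)=\max\{\mathbb E[x]:\ \mathbb E[vx]=\alpha\},\qquad \alpha\in[-D,G].$$
Call $x$ a *cutoff rule* if, for some $z\in[-\infty,0]$, almost surely $x=1$ on $\{v\ge0\}\cup\{v>z\}$ and $x=0$ on $\{v<z\}$. For finite $z<0$ such a rule maximizes $\mathbb E[(v-z)x]$. It follows, as in the Neyman–Pearson lemma, that cutoff rules attain $M$. The function $M$ is continuous, concave and strictly decreasing, with $M(-D)=1$ and $M(G)>0$.

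Without a mediator, the sender maximizes mass subject to nonnegative value (Kamenica and Gentzkow, 2011). The payoffs are then $(M(0),0)$.

Our results use three functions on $[0,G]$:
$$h(\alpha)=\alpha+DM(\alpha),\qquad \varphi(\alpha)=D\Big(\exp\int_0^\alpha\frac{dt}{h(t)}-1\Big),\qquad k(\alpha)=\frac1{\varphi'(\alpha)} .$$
They satisfy
$$h\varphi'=\varphi+D,\qquad k(0)=M(0),\qquad d\ln k=\frac{D\,dM}{h}. \tag{1}$$
Hence $k$ is decreasing and $\varphi$ is convex. From (1) and $\varphi(\beta)\le\beta\varphi'(\beta)$ we also get
$$k\varphi=h-Dk\ge0,\qquad \beta-k(\beta)\varphi(\beta)=D\big(k(\beta)-M(\beta)\big)\ge0. \tag{2}$$

### 2.1 Building Intuition: The Prosecutor and the Judge

**Observation 1.** If $\Sigma$ uses only two signals and $X$ is a best reply, then $R=0$.

*Proof.* Suppose $R>0$. Then exactly one signal is approved, and strictly so. The probability of approval is not constant across states, since otherwise $R\le0$. The sender therefore gains by replacing his message, with small probability, by the message most likely to be approved. ∎

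A third signal changes this. In the example of Kamenica and Gentzkow, $v=1$ (guilty) with probability $0.3$, and $v=-1$ otherwise. So $G=0.3$, $D=0.4$ and $M(\alpha)=0.6-\alpha$. Consider the following garbling.

| | top | pass | fail |
|---|---|---|---|
| message "guilty" | 6/13 | 7/13 | 0 |
| message "innocent" | 0 | 3/13 | 10/13 |

If the prosecutor reveals the state, the posteriors are $1$, $\tfrac12$ and $0$, and $(W,R)=(6/13,\,9/65)$. If he dilutes the message "guilty", the grade *pass* stops convincing the judge, and he gets at most $0.6\cdot 6/13$. If he reverses the messages so that *fail* indicates guilt, he gets at most $0.6\cdot10/13=6/13$.

Full revelation is therefore a best reply, and the judge's accuracy rises from 70 to almost 84 percent. The deviation that binds here is the reversal.

## 3 Approval with Many States and Signals

### 3.1 Computing the Set of Attainable Payoffs

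**Theorem 3.1.** A pair $(W,R)$ is attainable if and only if $R\ge0$ and there are $\alpha\in[0,G]$ and $0\le q_0\le q_1\le1$ such that, with $T=q_1-q_0$,
$$W=q_0+TM(\alpha),\qquad R=T\alpha-Dq_0, \tag{3}$$
and
$$D\min\{q_0,\,1-q_1\}\ \ge\ \beta T-W\varphi(\beta)\qquad\text{for all }\beta\in[0,G]. \tag{4}$$
Every attainable pair is attained with two messages.

The numbers $q_0$ and $1-q_1$ are error rates: the probabilities that the low message is approved and that the high message is rejected. The first must be large enough to deter dilution and the second large enough to deter reversal. The theorem says that the two lower bounds coincide and that there are no others.

We first show that a garbling which holds the sender to $W$ cannot separate any two messages too well.

**Lemma 1.** Suppose no experiment gives the sender more than $W$ against $\Sigma$. Let $P$ and $Q$ be the signal distributions of any two messages. Then for every event $A$ and every $\beta\in[0,G]$,
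$$\beta P(A)-(\beta+D)Q(A)\le W\varphi(\beta).$$

*Proof.* Let $\rho(\beta)$ be the maximum of the left side over $A$. The function $\rho$ is convex and Lipschitz, and $\rho(0)=0$.

The sender can send the first message according to a cutoff rule of value $\beta$, and the second message otherwise. The two messages then have values $\beta$ and $-\beta-D$, so the approval set $A_\beta$ attains $\rho(\beta)$. Wherever $\rho$ is differentiable, $\rho'(\beta)=P(A_\beta)-Q(A_\beta)$. At such points the experiment earns
$$Q(A_\beta)+M(\beta)\rho'(\beta)=\frac{h(\beta)\rho'(\beta)-\rho(\beta)}{D}.$$
Thus $h\rho'\le\rho+DW$ almost everywhere. By (1), the ratio $(\rho+DW)/(\varphi+D)$ is nonincreasing. It equals $W$ at zero, so $\rho\le W\varphi$. ∎

*Proof of Theorem 3.1.* The pair $(0,0)$ is attained by an uninformative garbling, and it satisfies (3) and (4) with $q_0=q_1=0$. We set it aside. Steps 1 and 2 prove necessity, and Steps 3 and 4 prove sufficiency.

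**Step 1: the error bounds.** Let $X$ be a best reply to $\Sigma$, with approval set $A$. Put $q(e)=\Sigma(A\mid e)$, $q_0=\min_e q(e)$ and $q_1=\max_e q(e)$.

Apply Lemma 1 to a maximizing message, a minimizing message and the event $A$. This gives $\beta T-Dq_0\le W\varphi(\beta)$. Exchanging the two messages and using the complement of $A$ gives $\beta T-D(1-q_1)\le W\varphi(\beta)$. So (4) holds.

The probability of approval in state $\omega$ is $q_0+Tx(\omega)$ for some rule $x$. If $x$ has value $a$ and mass $n$, then
$$W=q_0+Tn,\qquad R=Ta-Dq_0. \tag{5}$$
Since $R\geq0$ and $(W,R)\neq(0,0)$, we have $T>0$, $a\in[0,G]$ and $0<n\le M(a)$.

**Step 2: passing to a cutoff rule.** Suppose first that $aM(G)\le nG$. By the intermediate value theorem there is $\lambda\ge1$ with $\lambda a\le G$ and $\lambda n=M(\lambda a)$. Take $\alpha=\lambda a$, keep $q_0$, and replace $T$ by $T/\lambda$. This gives (3) and only relaxes (4).

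Suppose instead that $aM(G)>nG$, so that $n<M(G)$. Take
$$\alpha=G,\qquad T'=\frac{R+DW}{h(G)}=T\,\frac{a+Dn}{G+DM(G)}\le T,\qquad q_0'=W-T'M(G).$$
These satisfy (3). The case assumption gives $T'M(G)\ge Tn$, so $q_0'\le q_0$. Hence $q_1':=q_0'+T'\le q_1$, and the bound on $1-q_1'$ in (4) holds.

For the other bound, write
$$\beta T'-Dq_0'=R-(G-\beta)\frac{R+DW}{h(G)} .$$
The right side increases with $R$, because $h(G)\geq G$. Step 1 with $\beta=a$ gives $R\le W\varphi(a)\le W\varphi(G)$. By (1) and convexity, the right side is therefore at most
$$W\big[\varphi(G)-(G-\beta)\varphi'(G)\big]\le W\varphi(\beta).$$
At $\beta=0$ this also shows that $q_0'\ge0$.

**Step 3: constructing the garbling.** Let (3) and (4) hold with $R\ge0$ and $(W,R)\ne(0,0)$. Then $T>0$ and $W>0$. Taking $\beta=\alpha$ in (4) gives $R\le W\varphi(\alpha)$. Since $Th(\alpha)=R+DW$, equation (1) yields $T\le W\varphi'(\alpha)$.

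Let $\beta_0\in[0,\alpha]$ be the first point at which $W\varphi'\ge T$. Let $\nu$ be the measure on $[0,\beta_0]$ with
$$\nu([0,t])=\min\{T,\,W\varphi'(t)\}.$$
It has mass $T$. Define $\varepsilon$ by
$$D\varepsilon=\int t\,d\nu=\beta_0T-W\varphi(\beta_0).$$
By (4), $\varepsilon\le\min\{q_0,1-q_1\}$. Since $D\varepsilon\le Dq_0\le T\alpha$, there is $\theta\in[0,1]$ such that
$$\nu^+=\theta\nu+(1-\theta)T\delta_\alpha$$
has first moment $Dq_0$. Here $\delta_\alpha$ is the unit mass at $\alpha$.

The signals are *passing grades* $t^+$, *failing grades* $t^-$ and a blank. They are distributed as follows.

| | $t^+$ | $t^-$ | blank |
|---|---|---|---|
| high message | $(1+t/D)\,\nu^+(dt)$ | $(t/D)\,\nu(dt)$ | $1-q_1-\varepsilon$ |
| low message | $(t/D)\,\nu^+(dt)$ | $(1+t/D)\,\nu(dt)$ | $1-q_1-\varepsilon$ |

Each row has total mass one. Any further messages are treated as the low message.

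**Step 4: the sender's best reply.** Suppose the high message has value $a$, so that the low message has value $a'=-D-a$. The contribution of $t^+$ to the receiver's payoff from approval is
$$\big[a(1+t/D)+a't/D\big]\,\nu^+(dt)=(a-t)\,\nu^+(dt).$$
So $t^+$ is approved exactly when $t\le a$. Likewise, $t^-$ is approved exactly when $t\le a'$. The blank is rejected.

For a measure $\xi$ and $a\in[0,G]$, put
$$U_\xi(a)=\int_{[0,a]}\big(M(a)+t/D\big)\,\xi(dt).$$
At most one of $a$ and $a'$ is nonnegative. The sender gets at most $U_{\nu^+}(a)$ if $a\ge0$, at most $U_\nu(a')$ if $a'\ge0$, and zero otherwise.

For $a<\beta_0$, integration by parts and (1) give
$$DU_\nu(a)=W\big[h(a)\varphi'(a)-\varphi(a)\big]=DW.$$
For $a\ge\beta_0$,
$$DU_\nu(a)\le DTM(\beta_0)+D\varepsilon=Th(\beta_0)-W\varphi(\beta_0)\le DW .$$
For $a<\alpha$ we have $U_{\nu^+}(a)=\theta U_\nu(a)\le W$. For $a\ge\alpha$ we have $U_{\nu^+}(a)=TM(a)+q_0\le W$.

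No experiment therefore earns more than $W$. Sending the high message according to a cutoff rule of value $\alpha$ gives approval probabilities $q_1$ and $q_0$, and hence the payoffs (3). ∎

### 3.2 Comparing Mediation with Full Information

**Theorem 3.2.** The largest attainable payoff of the receiver is
$$V=\max_{0\le\beta\le\alpha\le G}\ \frac{h(\alpha)-Dk(\beta)}{1-M(\alpha)-M(\beta)+2k(\beta)} . \tag{6}$$

*Proof.* Let $Z$ denote the denominator. By (2), $Z\ge1$. The ratio is continuous and vanishes at $\alpha=\beta=0$, so the maximum exists and is nonnegative.

At a maximizer, set
$$T=1/Z,\qquad W=Tk(\beta),\qquad q_0=T\big(k(\beta)-M(\alpha)\big).$$
Then $1-q_1=T(k(\beta)-M(\beta))$, which lies in $[0,q_0]$. Since $W\varphi'(\beta)=T$, the right side of (4) is largest at this $\beta$. By (2) its value there is $D(1-q_1)$. So (3) and (4) hold, with $R=Th(\alpha)-DW=V$.

Conversely, let (3) and (4) hold with $R>0$. Step 3 above showed that $W/T\ge k(\alpha)$. We can therefore choose $\beta\in[0,\alpha]$ with $k(\beta)=\min\{W/T,\,k(0)\}$.

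By (3), $q_0\ge T(k(\beta)-M(\alpha))$. We also have $1-q_1\ge T(k(\beta)-M(\beta))$. This follows from (4) and (2) if $k(\beta)=W/T$; otherwise $\beta=0$ and the bound is zero. Adding the two bounds gives $1\ge TZ$. Hence
$$R=Th(\alpha)-DW\le T\big(h(\alpha)-Dk(\beta)\big)\le V. \qquad ∎$$

In the example of Section 2.1, the choice $\alpha=\beta=G$ gives about $0.208$. The judge is then right more than 90 percent of the time.

The bound $R\le V$ also holds for a chain of mediators moving simultaneously, since their garblings compose into one. It holds as well if the players use independent finite lotteries whose realizations the receiver sees. A lottery over garblings is then itself a garbling, and every experiment the sender uses is a best reply to it.

We now show that $V$ is always a substantial share of $G$.

**Theorem 3.3.** For every distribution of $v$ with $D>0$ and $G>0$,
$$V\ge G/3 .$$
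There is a three-state distribution with $V<0.35\,G$.

*Proof.* Rescale $v$ so that $G=3$. Put $c=M(0)\le1$ and $\gamma=cD$. If $\gamma\le1$, then $\alpha=G$ and $\beta=0$ in (6) give $V\ge(3-\gamma)/(1+c)\ge1$. So assume $\gamma>1$.

**Step 1: a one-variable bound.** Let $\mu_G=M(G)/c$. Define $a(\mu)=M^{-1}(c\mu)$ on $[\mu_G,1]$, and $a(\mu)=3$ on $[0,\mu_G]$. The function $a$ is concave and nonincreasing, with $a(0)=3$ and $a(1)=0$. Set
$$\kappa(\mu)=\exp\Big(-\int_\mu^1\frac{\gamma\,d\tau}{a(\tau)+\gamma\tau}\Big),\qquad F(\mu)=\frac{a(\mu)+\gamma\mu-\gamma\kappa(\mu)}{1+2(\kappa(\mu)-\mu)} .$$
We claim that $V\ge F(\mu)$ for all $\mu\in[0,1]$.

For $\mu\ge\mu_G$, equation (1) gives $k(a(\mu))=c\kappa(\mu)$. At $\alpha=\beta=a(\mu)$, the ratio in (6) has the same numerator as $F$ and has denominator $1+2c(\kappa-\mu)$. By (2), the numerator and $\kappa-\mu$ are nonnegative. The claim follows from $c\le1$.

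For $\mu\le\mu_G$, we have $\kappa(\mu)=C(3+\gamma\mu)$ for a constant $C$. The numerator of $F$ is $(1-\gamma C)(3+\gamma\mu)$. It is nonnegative at $\mu_G$, so $\gamma C\le1$. On $[0,\mu_G]$ the numerator is thus nondecreasing, while $\kappa-\mu=3C-(1-\gamma C)\mu$ is nonincreasing. Hence $F(\mu)\le F(\mu_G)\le V$.

**Step 2: $F(1/3)\ge1$.** By concavity, $a(1/3)=2+y/3$ for some $y\in[0,3]$, and
$$a(\mu)\le3-(3-y)\mu\qquad\text{for }\mu\ge1/3 .$$
Put
$$a_0=\frac{\gamma+5+y}3,\qquad a_1=\gamma+2,\qquad h_0=\frac{\gamma+6+y}3,\qquad h_1=\gamma+y .$$
The inequality $F(1/3)\ge1$ is equivalent to $\kappa(1/3)\le a_0/a_1$. This is immediate if $a_0\ge a_1$. We may therefore assume that
$$\lambda:=\frac{3(a_1-a_0)}{2\gamma}=\frac{2\gamma+1-y}{2\gamma}>0 .$$

For positive $p$ and $p'$, let
$$I(p,p')=\int_0^1\frac{d\tau}{(1-\tau)p+\tau p'}=\int_0^\infty\frac{d\tau}{\tau^2+(p+p')\tau+pp'} .$$
Both integrals equal $\ln(p'/p)/(p'-p)$, or $1/p$ when $p=p'$. The linear bound on $a$ gives
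$$\ln\frac1{\kappa(1/3)}\ge\frac{2\gamma}3I(h_0,h_1)=\frac{2\gamma\lambda}3I(\lambda h_0,\lambda h_1),$$
whereas
$$\ln\frac{a_1}{a_0}=\frac{2\gamma\lambda}3I(a_0,a_1).$$
By the second formula for $I$, it suffices to show that $(\lambda h_0,\lambda h_1)$ has a weakly smaller sum and a weakly smaller product than $(a_0,a_1)$.

For the sums,
$$3\gamma\big[a_0+a_1-\lambda(h_0+h_1)\big]=(3-y)(\gamma-1)+2y^2\ge0 .$$
For the products,
$$12\gamma^2\big[a_0a_1-\lambda^2h_0h_1\big]=(15+2y+3y^2)\gamma^2-(1-y)(6+20y+2y^2)\gamma-(1-y)^2y(6+y).$$
If $y\le1$, then $y(1-y)\le1/4$ shows that the right side is at least $15\gamma^2-\frac{23}{2}\gamma-\frac74$. This is positive because $\gamma>1$. If $y>1$, then $\lambda>0$ gives $y-1<2\gamma$, so the last two terms together are at least $(y-1)\gamma(6+8y)>0$. This proves $V\ge1=G/3$.

**Step 3: the example.** Now let $G=10/7$. Let $v$ take the values
$$\frac G\delta,\qquad-\frac1{1-2\delta},\qquad-\frac{G-1/2}{\delta}$$
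with probabilities $\delta$, $1-2\delta$ and $\delta$. Then $D=1/2$. As $\delta\to0$, $M(\alpha)$ converges uniformly on $[0,G]$ to $\min\{1,G-\alpha\}$. Since $h$ stays bounded away from zero, the ratio in (6) also converges uniformly.

In the limit, write $\mu=M(\beta)$. Solving (1) gives $k(\beta)=(2G-1)/(2G-\mu)$. Also $2h(\alpha)+M(\alpha)\le2G$. The limiting ratio is therefore below $1/2$ whenever $2G-1+\mu<3k(\beta)$. This always holds, because
$$(2G-1+\mu)(2G-\mu)\le\Big(2G-\frac12\Big)^2=\frac{1089}{196}<\frac{1092}{196}=3(2G-1).$$
So $V<1/2=0.35\,G$ for small $\delta$. ∎

The optimal garbling may use a continuum of grades and may leave the sender with many best replies. Both features can be removed at an arbitrarily small cost.

**Proposition 1.** For every $\eta>0$ there is a garbling with finitely many signals such that *every* best reply of the sender gives the receiver at least $V-\eta$.

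*Proof.* Take the garbling of Theorem 3.1 that attains $V$. Since $V>0$, we have $\alpha>0$. Round every grade up to a grid on $[0,\alpha]$ of mesh $\delta$ that contains $\alpha$. This raises $U_\nu$ and $U_{\nu^+}$ by at most $\delta/D$, and it does not lower $U_{\nu^+}(\alpha)$.

Next add mass $2\delta/\alpha$ to $\nu^+$ at $\alpha$. Add the same mass to $\nu$ at $G+1$, a grade that is never approved. This raises $U_{\nu^+}(\alpha)$ by at least $2\delta/D$. It changes neither $U_\nu$ nor $U_{\nu^+}(a)$ for $a<\alpha$. For $a>\alpha$ we have $U_{\nu^+}(a)<U_{\nu^+}(\alpha)$, because $M$ is strictly decreasing.

With the blank left unchanged, the two rows have a common total mass $1+O(\delta)$. Divide by it. In every best reply the high message now has value $\alpha$, and the receiver gets $V-O(\delta)$. ∎

### 3.3 Mediators with a Stake in the Decision

Now let the mediator receive an integrable payoff $m(\omega)$ from approval and zero from rejection. The uninformative equilibrium always gives $R=0$, so the question is which positive payoffs can occur. Define
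$$\psi(\alpha)=\frac{\alpha-D\,(M(0)-M(\alpha))}{1+M(0)-M(\alpha)} .$$

**Definition 2.** A number $\alpha\in(0,G]$ is *balanced* if some cutoff rule $x$ of value $\alpha$ satisfies $\mathbb E[m(1-x)]=0$.

At a balanced value, the mediator is indifferent about the pool of projects that the rule excludes.

**Theorem 3.4.**

(a) If $\mathbb E[m]<0$, then $R=0$ in every equilibrium.

(b) If $\mathbb E[m]>0$, a number $R>0$ is an equilibrium payoff of the receiver if and only if $R\le\psi(\alpha)$ for some balanced $\alpha$. Two messages and three signals suffice.

*Proof.* Consider an equilibrium with $R>0$. Use the notation of Step 1 in the proof of Theorem 3.1, and put $m_e=\mathbb E[m\,X(e\mid\cdot)]$ and $r(e)=1-q(e)$.

**Step 1: the mediator's incentives.** We have $\sum_eq(e)v_e>0$. Every $q'\in[0,1]^E$ near $q$ is therefore induced by a two-signal garbling whose recommendations the receiver obeys. The mediator's payoff from it is $\sum_eq'(e)m_e$. Hence $m_e>0$ implies $q(e)=1$, and $m_e<0$ implies $q(e)=0$.

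Dividing (4) by $\beta$ and letting $\beta\downarrow0$ shows that
$$\min\{q_0,1-q_1\}=0\quad\Longrightarrow\quad W\ge TM(0). \tag{7}$$
If $q_0=0$, then (5) gives $a>0$ and $W\le TM(a)<TM(0)$, contradicting (7). So $q_0>0$, and $m_e\ge0$ for every $e$. This proves (a).

Now assume $\mathbb E[m]>0$. Then some message has $q(e)=1$, and every message with $r(e)>0$ has $m_e=0$. By (7),
$$W\ge M(0)\max_e r(e). \tag{8}$$

**Step 2: the sender's incentives.** Let $\pi_e(d\omega)=X(e\mid\omega)\pi(d\omega)$. Any reassignment of states that preserves all the values $v_e$ preserves the approval set. This has two consequences.

(i) If $r(e)>0$ and $\pi_e(v<0)>0$, then $\pi_e(v\ge0)=0$. Otherwise $\pi_e$ has a nonzero part of value zero, and the sender gains by moving it to a message that is always approved.

(ii) If $r(e)>r(e')$ and $z<0$, we cannot have both $\pi_e(z<v<0)>0$ and $\pi_{e'}(v\le z)>0$. Otherwise the sender can exchange parts of equal value. The part that moves to $e'$ has the greater mass, so he gains.

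Let $B$ be the set of messages with $r(e)>0$ and $\pi_e(v<0)>0$. It is nonempty, because $R+D=-\sum_er(e)v_e$. Let $\bar r=\max_{e\in B}r(e)$, and for $t\in(0,\bar r]$ let $B_t=\{e\in B:r(e)\ge t\}$.

By (i) and (ii), $x_t=1-X(B_t\mid\cdot)$ is a cutoff rule. Its cutoff is the essential supremum of $v$ under $\sum_{e\in B_t}\pi_e$. By Step 1, $\mathbb E[m(1-x_t)]=0$. Let $\alpha_t\in[-D,G]$ be the value of $x_t$.

**Step 3: the bound.** Messages outside $B$ have $r(e)v_e\ge0$. Therefore
$$R+D\le\int_0^{\bar r}(\alpha_t+D)\,dt,\qquad 1-W\ge\int_0^{\bar r}\big(1-M(\alpha_t)\big)\,dt. \tag{9}$$
Write $f$ and $w$ for the numerator and denominator of $\psi$. On $[-D,G]$ we have $w>0$ and $\alpha+D=f(\alpha)+Dw(\alpha)$. From (8) and (9),
$$\int_0^{\bar r}w(\alpha_t)\,dt\le1,\qquad R\le\int_0^{\bar r}f(\alpha_t)\,dt .$$
Since $\alpha_t$ takes finitely many values, $R\le\psi(\alpha_{t^*})$ for some $t^*$.

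It remains to show that $\alpha_{t^*}>0$. Let $\bar\alpha$ be the average of $\alpha_t$ over $(0,\bar r]$. By (9) and $\bar r\le1$, we have $\bar\alpha>0$. The function $f$ is concave, so Jensen's inequality gives $f(\bar\alpha)>0=f(0)$. Concavity then forces $f\le0$ on $[-D,0]$. Hence $\alpha_{t^*}>0$, and $\alpha_{t^*}$ is balanced.

**Step 4: the converse.** Let $\alpha$ be balanced and $0<R\le\psi(\alpha)$. Put
$$T=\frac{R+D}{\alpha+D},\qquad q_1=1,\qquad q_0=1-T,\qquad W=q_0+TM(\alpha).$$
The inequality $R\le\psi(\alpha)$ says that $Tw(\alpha)\le1$. So $T\le1$ and $W\ge TM(0)$. Since $\varphi(\beta)\ge\beta/M(0)$, conditions (3) and (4) hold.

In the construction of Theorem 3.1 we now have $\beta_0=0$, so the only signals are $0^+$, $\alpha^+$ and $0^-$. Let the sender use the cutoff rule from Definition 2, which is a best reply. The low message has $m_e=0$. The high message has $m_e=\mathbb E[m]>0$ and is always approved. The mediator therefore cannot do better. ∎

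**Corollary 1.** Let $m=v+b$ for a constant $b$. Some equilibrium has $R>0$ if and only if
$$b\in\Big\{\frac{\alpha+D}{1-M(\alpha)}:\ \alpha\in(0,G],\ \psi(\alpha)>0\Big\}.$$
This set is a bounded interval contained in $(D,\infty)$. It is nonempty if and only if $D\,|M'(0+)|<1$.

*Proof.* Here $\mathbb E[m]=b-D$, and $\alpha$ is balanced exactly when $\alpha+D=b(1-M(\alpha))$. Theorem 3.4 covers $b\ne D$. If $b=D$ and $R>0$, Step 1 of its proof gives $m_e\geq0$ for all $e$, and so $m_e=0$ for all $e$. Then every $v_e\le0$, a contradiction.

Finally, $f$ is concave with $f(0)=0$. So $\{\alpha\in(0,G]:f(\alpha)>0\}$ is an interval, and it is nonempty exactly when $f'(0+)>0$. The displayed set is its image under a continuous function on $[0,G]$ that exceeds $D$. ∎

The last condition says that the worst project approved under direct persuasion is worse than the average project.

For example, let $v$ be uniform on $[-2,1]$. The receiver can benefit exactly when $1<b<3/2$, and her best equilibrium payoff is then
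$$\frac{(b-1)(3-2b)}{2(3-b)} .$$
Kosenko argued that a useful mediator must lie between the sender and the receiver. Corollary 1 locates such a mediator exactly, within this family of preferences.

## 4 Concluding Remarks

A rating agency that only processes the issuer's evidence can be worth a third or more of full information to the investor. It does not need a fine classification of submissions, since two categories suffice. It does need more than two grades. Marginal passing grades lose their force when the issuer dilutes his pool, and occasional failures of good submissions stop him from turning a failing grade into good news.

The agency's incentives also matter. An agency that strictly prefers one action at the prior can help only if that action is approval, and it then passes some submission with certainty. Its contribution is bounded by (6) with $\beta=0$, and for some distributions that bound is zero. The guarantee of one third thus rests on indifference or on commitment to a rating method.

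Several questions remain. The best universal constant lies in $[1/3,\,0.35)$, and we have not identified it. Theorem 3.4 does not treat a general nonzero $m$ with $\mathbb E[m]=0$, although Theorem 3.1 bounds that case. Finally, the reduction to two messages uses the fact that the receiver has two actions, and we make no claim for larger action sets.
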